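# Finding Baire Distances of Asymptotically Optimal Distortion on Large Subsets of Multi-Channel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear Dvoretzky theorem is proved for permutation-dependent Baire distances. Given $N$ words with a weighted Hamming distance and $0<\delta<1$, there are a permutation of the channels and a sequence of heights whose Baire distance agrees with the Hamming distance up to a factor $O(\delta^{-2})$ on at least $N^{1-\delta}$ of the words. For real data with the $\ell_p$-distance, $1\le p\le2$, the same holds with factor $O(\delta^{-1-1/p})$, provided that every cluster may choose its own next axis-parallel threshold. Neither factor depends on the dimension or on the size of the data. As $\delta\to0$, both are optimal up to absolute constants, even among all decision trees reading one channel at a time. For $p>1$, a single order of the thresholds is shown not to suffice.

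## Keywords

**Ultrametrics, Baire Distance, Metric Ramsey Theory, Decision Trees, Hierarchical Classification**

## 1. Introduction

The Baire distance produces a hierarchical classification by grouping data according to their common initial features [1]. Bradley and Braun [2] observed that every permutation of the channels gives its own Baire distance. In order to expose the hierarchical structure inherent in the data, they proposed to choose the permutation which minimises the sum of pairwise distances. This leaves a basic question open: how much of the geometry of the data can an ordering of the channels reproduce at all? It cannot reproduce everything, since $N$ equally spaced points on a line have distortion at least $N-1$ in every ultrametric. We therefore ask for large subsets of bounded distortion.

For arbitrary ultrametrics, this is the nonlinear Dvoretzky problem, which goes back to [3]. Bartal, Linial, Mendel and Naor [4] and Mendel and Naor [5] showed that every $N$-point metric space has $N^{1-\delta}$ points which are ultrametric up to a factor $O(1/\delta)$, and that this order is optimal. Refinements are given in [6] [7]. These hierarchies are carved out of metric balls and bear no relation to the channels. Hierarchies which read one channel at a time are studied in explainable clustering [8] [9] [10] and in the analysis of quadtrees [11]. There all points are kept, sums of distances are controlled, and the dimension-free bounds grow with the number of clusters or points.

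In this paper we determine the order of the distortion needed to keep $N^{1-\delta}$ points when the hierarchy has to be read off the channels. The last three rows of the table are new.

| Data | Hierarchy | Worst-case distortion for small $\delta$ |
|---|---|---|
| any metric | any ultrametric | $\Theta(\delta^{-1})$ [4] [5] |
| weighted Hamming, $\ell_1$ | one permutation, or any decision tree | $\Theta(\delta^{-2})$ |
| $\ell_p$, $1<p\le 2$ | decision tree of axis-parallel thresholds | $\Theta(\delta^{-1-1/p})$ |
| $\ell_p$, $1<p<\infty$ | one permutation of these thresholds | at least $N^{c(p)}$ |

Thus at distortion $D$, one permutation captures $N^{1-\Theta(D^{-1/2})}$ points of categorical data in the worst case, and a threshold tree captures $N^{1-\Theta(D^{-2/3})}$ points of Euclidean data. The heights of the dendrogram are chosen together with the order. Example 2.3 shows that this is necessary. The constants are large and have not been optimised.

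The proof splits the data at random and then removes the points whose distances are misrepresented. Several ingredients have precedents. Exponential clocks for random thresholds are used in [9], and the mean distance from a point to its cell in [11]. Thresholds weighted by a power of their distance to the median occur in [10] [12] and go back to [13]. Random priorities come from [14], and the use of Jensen's inequality with a sum telescoping over scales follows [5] [6]. The new difficulty is that a channel cuts through clusters of all scales at once. It is met by exponentially distributed heights, together with a competition between cells which is governed by a smoothing kernel.

## 2. Baire Distances of Bounded Distortion

After fixing the notions of Baire distance and distortion, we isolate two properties of a data set. It is then shown that they yield a large subset of bounded distortion.

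### 2.1. Baire Distances and Decision Trees

Let $X$ be a set of $N\ge2$ words of length $n$ over an alphabet. The $i$-th *channel* is the map $x\mapsto x_i$. Given weights $w_i>0$, the *weighted Hamming distance* is
$$d(x,y)=\sum_{i:\,x_i\ne y_i}w_i .$$
For $\sigma\in S_n$, let $\ell_\sigma(x,y)$ be the length of the longest common initial subword when the channels are read in the order $\sigma(1),\dots,\sigma(n)$.

**Definition 2.1.** *The Baire distance with permutation $\sigma$ and heights $h(0)\ge\dots\ge h(n-1)>h(n)=0$ is*
$$d^\sigma_h(x,y)=h(\ell_\sigma(x,y)).$$
*A distance $b$ has distortion at most $D$ on $S\subseteq X$ with respect to a distance $\rho$ if $\rho\le b\le D\rho$ on $S\times S$.*

**Remark 2.2.** The heights in [2] are $h(\ell)=\epsilon^\ell$. General heights reduce to these if consecutive channels are grouped. Namely, put channel $\sigma(\ell+1)$ into block $k\ge0$ if $\epsilon^{k+1}<h(\ell)/h(0)\le\epsilon^k$, and read each block, possibly empty, as one letter. Multiplied by $h(0)$, the $\epsilon$-Baire distance of the new words lies between $d_h^\sigma$ and $d_h^\sigma/\epsilon$.

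**Example 2.3.** Without grouping, no positive result is possible. Fix $D$, and let $X=\{0,1\}^n$ with $w_i=\exp(-n^{2i})$ and $n$ large. Among any five words there are three pairs whose first differences occur at indices $i_1<i_2<i_3$. Their distances have logarithms $-n^{2i_r}+O(1)$. Suppose that $c\,\epsilon^{\ell_\sigma}$ has distortion at most $D$ on these words. The first two pairs force $\ln(1/\epsilon)\le n^{2i_2}$. The third pair then needs $\ell_\sigma>n$, which is impossible.

More generally, the next channel may depend on the cluster. A *decision tree* holds $X$ at its root. Each inner node reads a channel, and its children hold the non-empty classes into which this channel divides the set at the node. Leaves hold single points. Give the inner nodes positive heights which do not increase downwards. The *adaptive Baire distance* of two distinct points is the height of the node at which they part. It is an ultrametric, and $d_h^\sigma$ is a special case.

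**Lemma 2.4.** *Let an adaptive Baire distance $b$ have distortion at most $D$ on $S$ with respect to $\rho$. If $x,y\in S$ part at a node which also holds $x',y'\in S$, then $\rho(x',y')\le D\rho(x,y)$.*

*Proof.* We have $\rho(x',y')\le b(x',y')\le b(x,y)\le D\rho(x,y)$. □

### 2.2. Splitting Rates and Smoothing Kernels

From now on, $d$ may be any symmetric function on $X\times X$ which is zero on the diagonal and positive elsewhere. Later it will be a Hamming distance or the $p$-th power of an $\ell_p$-distance.

Suppose that a rate $w_i(C)>0$ is given for every channel $i$ and every non-empty $C\subseteq X$. For $x,z\in C$ put
$$\lambda_C(x,z)=\sum_{i:\,x_i\ne z_i}w_i(C),\qquad a_C(x)=\frac1{|C|}\sum_{z\in C}\lambda_C(x,z).$$

**Definition 2.5.** *Let $1\le p\le2$ and $c_1,c_2>0$. The rates are of type $(p,c_1,c_2)$ if, for all $C$, all $x,y\in C$ and all $0<\eta\le1$,*
$$d(x,y)\le c_1\big(a_C(x)+a_C(y)\big),\tag{1}$$
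$$\lambda_C(x,y)\le\eta\,a_C(x)+c_2\,\eta^{1-p}\,d(x,y).\tag{2}$$

The rates define a *splitting process*. It starts with the single cell $X$. Whenever a cell $C$ is created, each channel $i$ which is not constant on $C$ receives an independent exponential clock of rate $w_i(C)$. The first clock to ring splits $C$. This gives a decision tree whose inner nodes carry times.

If the rates $w_i$ do not depend on $C$, we use instead one independent clock per channel, shared by all cells. The tree is then that of the permutation $\sigma$ which sorts the clocks, and a node carries the time of the clock of its channel.

Write $C_t(x)$ for the cell of $x$ at time $t$, and $a_t(x)=a_{C_t(x)}(x)$. In both versions, $C_t(x)$ is a Markov chain which jumps from $C$ to $\{z\in C:z_i=x_i\}$ at rate $w_i(C)$. Nothing else about the law of the process will be used.

**Definition 2.6.** *A smoothing kernel for $d$ is a family of probability measures $G_{s,x}$ on $X$, for $s>0$ and $x\in X$, with $G_{s,x}(x)>0$ and the following two properties. First,*
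$$G_{s,y}(C)^2\le e^{s\,d(x,y)}\,G_{s,x}(C)\qquad(x,y\in X,\ C\subseteq X).\tag{3}$$
*Secondly, the function $g(s)=\frac1N\sum_{x,z}G_{s,x}(z)\,d(x,z)$ is non-increasing, and*
$$\int_0^\infty g(s)\,ds\le4\ln N.\tag{4}$$

**Lemma 2.7.** *For a weighted Hamming distance, the rates $w_i(C)=w_i$ are of type $(1,1,1)$, and*
$$G_{s,x}(z)=\frac{e^{-s\,d(x,z)/2}}{Z_x(s)},\qquad Z_x(s)=\sum_{z\in X}e^{-s\,d(x,z)/2},$$
*is a smoothing kernel.*

*Proof.* Here $\lambda_C=d$. So (2) is trivial, and (1) is the triangle inequality averaged over $C$.

Replacing $x$ by $y$ changes the numerator and the denominator of the kernel by a factor of at most $e^{s\,d(x,y)/2}$ each. Hence $G_{s,y}\le e^{s\,d(x,y)}G_{s,x}$, which implies (3). The mean of $d(x,\cdot)$ under $G_{s,x}$ is $-2(\ln Z_x)'(s)$. It is non-increasing, since $\ln Z_x$ is convex. Its integral is $2\ln N$, since $Z_x$ falls from $N$ to $1$. □

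### 2.3. Finding the Permutation and the Subset

Assume that rates of type $(p,c_1,c_2)$ and a smoothing kernel are given. For $0<\delta<1$ put
$$\alpha=\delta/51,\qquad\beta=4c_2\alpha^{-p},\qquad s_j=\beta2^j,\qquad\pi_j(x)=G_{s_j,x}\big(C_{2^j}(x)\big)\quad(j\in\mathbb Z).$$
All random choices below are independent.

**Algorithm 2.8.** *Input.* $X$, $d$, the rates, the kernel and $\delta$.

*Step* 1. Run the splitting process. Let $J$ be the finite set of integers $j$ for which some inner node has its time in $(2^{j-1},2^j]$.

*Step* 2. For $j\in J$, draw $\theta_j$ uniformly from $(2^{j-2},2^{j-1})$, and draw $\xi_j$ exponentially with mean $1$. Set
$$h_j=\frac{2c_1\xi_j}{\alpha2^j},\qquad r_j=\frac{\xi_j}{2s_j}.$$

*Step* 3. A point $x$ passes the *diameter test* $j$ if $\alpha2^ja_{\theta_j}(x)\le\xi_j$.

*Step* 4. For every $j\in J$ and every cell $C$ at time $2^j$, draw $\zeta_{j,C}$ exponentially with mean $1$. Put $V_j(y)=\zeta_{j,C}/\pi_j(y)^2$ for $y\in C$. A point $x$ passes the *separation test* $j$ if $V_j(x)<V_j(y)$ for all $y\in X\setminus C_{2^j}(x)$ with $d(x,y)\le r_j$.

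*Output.* The set $S$ of points which pass both tests for all $j\in J$, and the adaptive Baire distance $b$ in which a node with time $t$ has height $\min\{h_j: j\in J,\ 2^{j-1}<t\}$.

The height is a non-increasing function of time alone. With shared clocks, $b$ is therefore of the form $d_h^\sigma$.

**Lemma 2.9.** *On $S\times S$ we have $d\le b\le16c_1c_2\,\alpha^{-1-p}\,d$.*

*Proof.* Let $x,y\in S$ part at a time in $(2^{j-1},2^j]$. For every $j'\in J$ with $j'\le j$, they share a cell at time $\theta_{j'}$. By (1) and the diameter test, $d(x,y)\le h_{j'}$. Hence $d(x,y)\le b(x,y)\le h_j$.

At time $2^j$ they lie in different cells. If $d(x,y)\le r_j$, the separation test would give both $V_j(x)<V_j(y)$ and $V_j(y)<V_j(x)$. So $d(x,y)>r_j$. Finally, $h_j/r_j=4c_1\beta/\alpha=16c_1c_2\alpha^{-1-p}$. □

It remains to show that $S$ is large. The next lemma bounds the chance that $x$ survives in terms of its own chain of cells.

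**Lemma 2.10.** *For every $x\in X$,*
$$\mathbb P(x\in S)\ge\mathbb E\left[\exp\Big(-6\alpha\int_0^\infty a_t(x)\,dt\Big)\prod_{j\in\mathbb Z}\pi_j(x)^3\right].$$

*Proof.* Condition on the splitting process and on the $\theta_j$. Tests with different indices are then independent. Fix $j\in J$, and write $\pi=\pi_j(x)$ and $u_j=\alpha2^ja_{\theta_j}(x)$.

Condition further on $\xi_j=\xi$. For a cell $C\ne C_{2^j}(x)$ at time $2^j$, let $m_C$ be the maximum of $\pi_j(y)^2$ over those $y\in C$ with $d(x,y)\le r_j$, or $0$ if there are none. By (3), $m_C\le e^{\xi/2}G_{s_j,x}(C)$. The separation test is a race between independent exponential variables of rates $\pi^2$ and $m_C$. So $x$ passes it with probability
$$\frac{\pi^2}{\pi^2+\sum_Cm_C}\ge\frac{\pi^2}{\pi^2+e^{\xi/2}(1-\pi)}.$$

The diameter test asks for $\xi\ge u_j$. Hence $x$ passes both tests with probability at least
$$\int_{u_j}^\infty\frac{\pi^2e^{-\xi}\,d\xi}{\pi^2+e^{\xi/2}(1-\pi)}\ \ge\ e^{-3u_j/2}\int_0^\infty\frac{\pi^2e^{-\xi}\,d\xi}{\pi^2+e^{\xi/2}(1-\pi)}\ \ge\ \frac{e^{-3u_j/2}\,\pi^2}{\pi^2+2(1-\pi)}.$$
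The first step shifts $\xi$ by $u_j$. The second is Jensen's inequality with $\mathbb Ee^{\xi_j/2}=2$. Since $\pi^2+2(1-\pi)\le2-\pi\le1/\pi$, the last expression is at least $e^{-3u_j/2}\pi^3$.

The mean of $u_j$ over $\theta_j$ is $4\alpha\int_{2^{j-2}}^{2^{j-1}}a_t(x)\,dt$. Multiply the bounds for $j\in J$, and apply Jensen's inequality to the average over the $\theta_j$. The corresponding factors for $j\notin J$ are at most $1$ and may be inserted. □

The product in Lemma 2.10 is the probability that certain random companions of $x$ stay in its cell for long enough. We estimate this first for fixed companions.

**Lemma 2.11.** *Fix $x\in X$ and points $z_{j,k}\in X$ for $j\in\mathbb Z$, $k=1,2,3$. Let $\mathcal E$ be the event that $z_{j,k}\in C_{2^j}(x)$ for all $j,k$. Then*
$$\mathbb E\left[\mathbf 1_{\mathcal E}\exp\Big(-6\alpha\int_0^\infty a_t(x)\,dt\Big)\right]\ge N^{-27\alpha}\exp\Big(-4c_2\alpha^{1-p}\sum_{j,k}2^jd(x,z_{j,k})\Big).$$

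*Proof.* We may assume that the sum is finite. Put $\kappa=27\alpha<1$. Let $\mathcal E_t$ be the event that $z_{j,k}\in C_{\min(t,2^j)}(x)$ for all $j,k$, and define
$$M_t=\mathbf 1_{\mathcal E_t}\,|C_t(x)|^{-\kappa}\exp\Big(-6\alpha\int_0^ta_s(x)\,ds\Big),\qquad F(t)=\mathbb EM_t.$$
Then $F(0)=N^{-\kappa}$.

Call a channel *forbidden* at time $t$ if it separates $x$ from some $z_{j,k}$ with $2^j\ge t$, and *allowed* otherwise. The indicator in $M_t$ drops to zero exactly when the chain jumps by a forbidden channel. The chain has finitely many states, and the set of forbidden channels changes only finitely often. By the forward equation, $F$ is Lipschitz, and $F'(t)=\mathbb E[M_t\Gamma_t]$ for almost all $t$, where
$$\Gamma_t=\sum_{i\text{ allowed}}w_i(C)\big((1-q_i)^{-\kappa}-1\big)-\varphi-6\alpha\,a_C(x).$$
Here $C=C_t(x)$, the number $q_i$ is the fraction of $C$ which differs from $x$ in channel $i$, and $\varphi$ is the total rate of the forbidden channels.

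We have $(1-q)^{-\kappa}-1\ge\kappa q$ and $\sum_iw_i(C)q_i=a_C(x)$. Therefore
$$\Gamma_t\ge\kappa\big(a_C(x)-\varphi\big)-\varphi-6\alpha\,a_C(x)\ge21\alpha\,a_C(x)-2\varphi.\tag{5}$$

On $\mathcal E_t$, all $z_{j,k}$ with $2^j\ge t$ lie in $C$, and $\varphi$ is at most the sum of the corresponding $\lambda_C(x,z_{j,k})$. Apply (2) to each term with $\eta=\alpha\sqrt{t/2^j}$. These values of $\eta$ add up to at most $3\alpha/(1-2^{-1/2})<10.5\,\alpha$. Since $p\le2$, we obtain
$$\varphi\le10.5\,\alpha\,a_C(x)+f(t),\qquad f(t)=c_2\alpha^{1-p}\sum_{j:\,2^j\ge t}\ \sum_k\sqrt{2^j/t}\;d(x,z_{j,k}).$$
Together with (5), this gives $F'\ge-2fF$. As
$$\int_0^\infty f(t)\,dt=2c_2\alpha^{1-p}\sum_{j,k}2^jd(x,z_{j,k}),$$
every $F(t)$ is at least the right hand side of the assertion. Now use $|C_t(x)|^{-\kappa}\le1$ and let $t\to\infty$. □

**Proposition 2.12.** *The output of Algorithm 2.8 satisfies $\mathbb E|S|\ge N^{1-\delta}$.*

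*Proof.* Choose $x\in X$ uniformly. Given $x$, draw the $z_{j,k}$ from $G_{s_j,x}$, independently of each other and of the process. Given $x$ and the process, the event $\mathcal E$ has probability $\prod_j\pi_j(x)^3$. So Lemmas 2.10 and 2.11 and Jensen's inequality yield
$$\frac{\mathbb E|S|}N\ge N^{-27\alpha}\exp\Big(-12c_2\alpha^{1-p}\sum_j2^jg(s_j)\Big).$$
Since $g$ is non-increasing, $s_jg(s_j)\le2\int_{s_{j-1}}^{s_j}g$. By (4), $\sum_j2^jg(s_j)\le8\beta^{-1}\ln N$. The exponential factor is therefore at least $N^{-24\alpha}$, and $27\alpha+24\alpha=\delta$. □

Lemmas 2.7 and 2.9 and Proposition 2.12, applied with shared clocks, give the first main result.

**Theorem 2.13.** *Let $X$ be a set of $N$ words with a weighted Hamming distance $d$, and let $0<\delta<1$. Then there are a permutation $\sigma$ of the channels, heights $h$, and a subset $S\subseteq X$ with $|S|\ge N^{1-\delta}$, such that*
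$$d(x,y)\le d_h^\sigma(x,y)\le(204/\delta)^2\,d(x,y)\qquad\text{for all }x,y\in S.$$

**Remark 2.14.** In this case one run of Algorithm 2.8 takes $O(nN^2+n\log n)$ operations, counting real arithmetic, exponentials and random draws at unit cost. Indeed, the distance matrix costs $O(nN^2)$, the clocks are sorted once, and each of the at most $n$ indices in $J$ costs $O(N^2)$. The distortion bound holds for every run, and the size bound holds in expectation.

## 3. Combining Baire Distances with Real-Valued Data

In this section the method is carried over to real data. The exponents obtained are then shown to be optimal, and a consequence for the whole data set is drawn.

### 3.1. Methodology

Let $X\subset\mathbb R^n$ have $N$ points. Its coordinates will be called *bands*. As channels we take the *thresholds* $(k,\tau)$, which ask whether $x_k\le\tau$. Here $\tau$ runs through the values of band $k$ on $X$ except the largest, and $\tau^+$ denotes the next larger value. A decision tree on these channels is a *threshold tree*.

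With the weights $\tau^+-\tau$, the Hamming distance is the $\ell_1$-distance. So Theorem 2.13 applies to $\ell_1$-data, with a single permutation of the thresholds. For general $1\le p\le2$ we put $d(x,y)=\|x-y\|_p^p$, and we need new rates and a new kernel.

**Lemma 3.1.** *There are rates of type $(p,4,18)$ for $d$.*

*Proof.* Let $\psi(t)=|t|^p\operatorname{sgn}t$, and let $\mu$ be a bandwise median of $C$. Give $(k,\tau)$ the rate $\psi(\tau^+-\mu_k)-\psi(\tau-\mu_k)$. Then
$$\lambda_C(x,z)=\sum_k\big|\psi(x_k-\mu_k)-\psi(z_k-\mu_k)\big|.$$
For each $k$, the median $\mu_k$ lies weakly between $x_k$ and $z_k$ for at least half of all $z\in C$. Hence $a_C(x)\ge\frac12\|x-\mu\|_p^p$. As $d(x,y)\le2\|x-\mu\|_p^p+2\|y-\mu\|_p^p$, this gives (1).

For real $u,v$ we have $|\psi(u+v)-\psi(u)|\le p(|u|+|v|)^{p-1}|v|$. If $|v|\le\eta|u|/8$, this is at most $\eta|u|^p/2$. Otherwise $|u|+|v|\le9|v|/\eta$, and it is at most $18\eta^{1-p}|v|^p$. Taking $u=x_k-\mu_k$ and $v=y_k-x_k$, and summing over $k$, gives (2). □

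Two published results enter the construction of the kernel. By Schoenberg's theorem [15], for $1\le p\le2$ there is a map $\Phi:X\to\mathbb R^N$ with $\|\Phi(x)-\Phi(y)\|_2^2=\|x-y\|_p^p$. Next, let $W$ be a random vector with finite second moment, let $\gamma$ be an independent standard Gaussian vector, and put $Y_s=\sqrt s\,W+\gamma$. Guo, Shamai and Verdú [16] showed that the mutual information, in nats, satisfies
$$\frac{d}{ds}I(W;Y_s)=\frac12\operatorname{mmse}(s),\qquad\text{where }\operatorname{mmse}(s)=\mathbb E\big\|W-\mathbb E[W\mid Y_s]\big\|_2^2.\tag{6}$$

**Lemma 3.2.** *There is a smoothing kernel for $d$.*

*Proof.* Let $x\in X$ be uniform and $W=\Phi(x)$. Given $Y_s$, draw $z$ independently from the posterior distribution of $x$. Let $G_{s,x}$ be the law of $z$ given $x$. It has full support.

For $C\subseteq X$, let $P_C(Y_s)\in[0,1]$ be the posterior probability of $C$. Write $\mathbb E_x$ for expectation given the input $x$. The density $\Lambda$ of the law of $Y_s$ given $y$ with respect to its law given $x$ satisfies $\mathbb E_x\Lambda^2=e^{s\,d(x,y)}$. By the Cauchy–Schwarz inequality,
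$$G_{s,y}(C)^2=\big(\mathbb E_x[\Lambda P_C]\big)^2\le e^{s\,d(x,y)}\,\mathbb E_xP_C^2\le e^{s\,d(x,y)}\,G_{s,x}(C).$$

Given $Y_s$, the points $x$ and $z$ are independent and identically distributed. So $g(s)=2\operatorname{mmse}(s)$. This function is non-increasing, because an observation with smaller $s$ can be simulated from one with larger $s$. Finally, (6) and $I(W;Y_s)\le\ln N$ give (4). □

Apply Lemma 2.9 and Proposition 2.12, and take $p$-th roots of the heights. This proves the second main result.

**Theorem 3.3.** *Let $1\le p\le2$ and $0<\delta<1$. Every $N$-point set $X\subset\mathbb R^n$ has a subset $S$ with $|S|\ge N^{1-\delta}$ and a threshold tree with adaptive Baire distance $b$ such that*
$$\|x-y\|_p\le b(x,y)\le1152^{1/p}\,(51/\delta)^{1+1/p}\,\|x-y\|_p\qquad\text{for all }x,y\in S.$$

### 3.2. Optimality

The lower bound uses many small cubes placed at random in a large grid. It is related to the example of randomly placed clusters in [8]. A tree which separates the cubes cannot avoid cutting most of them in many directions, and the resulting pieces lie too close together.

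**Theorem 3.4.** *Let $1\le p<\infty$ and $D\ge1$. There are arbitrarily large finite sets $X$ of integer vectors with the following property. If the adaptive Baire distance of a threshold tree has distortion at most $D$ on $S\subseteq X$ with respect to the $\ell_p$-distance, then*
$$|S|\le|X|^{\,1-cD^{-p/(p+1)}},\qquad c=1/8000.$$
*With $p=1$, the same bound holds for decision trees on suitable sets of binary words with the ordinary Hamming distance.*

*Proof.* Put $K=\lceil32D^{p/(p+1)}\rceil$. Let $m$ be a large integer, $T=3Km$ and $n=24T$. For $u\in\{0,\dots,K-1\}^n$, let $Q_u=u+\{0,1\}^n$. The set $X$ will be the union of $4^T$ independent uniformly random cubes $Q_u$.

A *grid tree* splits $\{0,\dots,K\}^n$ into single points by integer thresholds, each of which divides its current box properly. All its paths have length at least $n>T$. Every threshold tree on $X$ becomes a grid tree if nodes with one child are suppressed and the leaves are split further. This does not change the nodes at which points of $X$ part.

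*Hits.* Fix a grid tree. A question $(k,\tau)$ on the path of $x\in Q_u$ is a *hit* if $u_k=\tau$. Its answer then determines $x_k-u_k$. Different hits on a path belong to different bands. Call $x\in Q_u$ *exceptional* if its first $T$ questions contain fewer than $m$ hits.

Choose $u$ and then $x\in Q_u$ uniformly. Follow the path of $x$, revealing the answers and which questions are hits. Call a question *fresh* if its band has had no earlier hit. Each history imposes separate conditions on the different bands. If band $k$ has had no hit and its current interval is $[a,a']$, the condition on this band is exactly $a\le u_k\le a'-1$. A question in this band has $a\le\tau\le a'-1$. So each fresh question is a hit with conditional probability at least $1/K$.

A path has at most $K$ questions per band. An exceptional point therefore has at least $2Km$ fresh questions among its first $T$. By Chernoff's bound,
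$$\mathbb P(x\text{ is exceptional})\le\mathbb P\big(\operatorname{Bin}(2Km,1/K)<m\big)\le e^{-m/4}.$$

*Choice of $X$.* For a fixed tree, Hoeffding's inequality shows that the fraction of exceptional points in the $4^T$ cubes exceeds $2e^{-m/4}$ with probability at most $\exp(-2\cdot4^Te^{-m/2})$. There are at most $(nK)^{2^T}$ choices for the first $T$ levels of a tree. So with probability tending to $1$ as $m\to\infty$, this fraction is at most $2e^{-m/4}$ for all grid trees.

For independent $u,u'$, we have $|u_k-u_k'|\le K/16$ with probability at most $1/4$. This happens in at least $n/2$ bands with probability at most $e^{-n/8}=e^{-3T}$. Now $16^Te^{-3T}\to0$ and $K/16-1\ge K/32$. So with probability tending to $1$, all points $x',y'$ from different cubes satisfy
$$\|x'-y'\|_p^p\ge\frac n2\Big(\frac K{32}\Big)^p>2m\Big(\frac K{32}\Big)^{p+1}\ge2mD^p.\tag{7}$$
Fix $X$ with both properties. Its size is $N=4^T2^n=2^{78Km}$.

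*Counting.* Let a tree have distortion at most $D$ on $S$. Remove from $S$ the exceptional points, of which there are at most $2e^{-m/4}N$. Remove also every point whose node at depth $T$ holds points of $S$ from only one cube. There are at most $2^T2^n=2^{-T}N$ of these. Let $S'$ be the rest.

For $x\in S'\cap Q_u$, let $H(x)$ be the set of bands of its first $m$ hits. Let $B(x)$ consist of the $2^m$ points of $Q_u$ which agree with $x$ outside $H(x)$. We claim that the sets $B(x)$ are disjoint.

Suppose that $B(x)$ meets $B(y)$, where $x\ne y$. Then $x$ and $y$ lie in one cube and differ only within $H(x)\cup H(y)$. So $\|x-y\|_p^p\le2m$. If they reached the same node at depth $T$, they would have the same hits with the same answers, and hence be equal. So they part at an ancestor of the node of $x$ at depth $T$. This ancestor holds points of $S$ from two cubes. Now Lemma 2.4 contradicts (7), and the claim follows.

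Hence $|S'|\le2^{-m}N$, and altogether $|S|\le4e^{-m/4}N$. For large $m$, this is at most $N^{1-1/(220K)}$. Since $K\le33D^{p/(p+1)}$, the bound follows.

For the last assertion, replace each point by its answers to all $nK$ thresholds. The $\ell_1$-distance becomes the Hamming distance, and decision trees on these words are threshold trees on $X$. □

Thus keeping $N^{1-\delta}$ points requires $D\ge(c/\delta)^{1+1/p}$, which matches Theorems 2.13 and 3.3. The next result shows that Theorem 3.3 needs an order which depends on the cluster.

**Theorem 3.5.** *Let $1<p<\infty$ and $c(p)=(1-1/p)/20$. There are real data sets $X$ of arbitrarily large size $N$ with the following property. Give the tree of any permutation of the thresholds any admissible node heights. If the resulting distance has distortion at most $N^{c(p)}$ on $S\subseteq X$ with respect to the $\ell_p$-distance, then $|S|\le N^{1-c(p)}$.*

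*Proof.* Let $n$ be a large prime, $L=\lfloor n^{(1-1/p)/5}\rfloor\ge2$ and $R=\lfloor n/L^2\rfloor$. Then $R\ge L^2n^{1/p}$. For $a,a'\in\{0,\dots,n-1\}$, define $u\in\mathbb Z^n$ by $u_k=(a+a'k)\bmod n$. For a random one of these $n^2$ vectors, the entries are uniform and pairwise independent.

The *block* of $u$ consists of the $n$ *lines*
$$\{u+t(1,\dots,1)+Re_i:\ t=0,\dots,L-1\},\qquad i=1,\dots,n,$$
where $e_i$ is the $i$-th unit vector. Let $X$ be the union of the blocks, made disjoint by one further band which records the block. Then $N=n^3L$. Within a block, points on one line have distance less than $R/L$, and points on different lines have distance at least $R$. It suffices to show that distortion at most $L$ on $S$ implies $|S|\le8N/L$, because $L\ge8N^{c(p)}$ for large $n$.

Call a threshold $(k,\tau)$ *inner* if $k\le n$ and $L\le\tau<n$. Let $\Theta$ be the shortest initial segment of the permutation which contains $nL$ inner thresholds. Call a line *early* if $\Theta$ separates two of its points in $S$, and *late* otherwise. We bound the expected number of points of $S$ in a random block.

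*Late lines.* For $0\le t\le L-2$, let $U_t$ count the bands $k$ for which $(k,u_k+t)$ is an inner threshold in $\Theta$. It has mean $L$ and variance at most $L$. By Chebyshev's inequality, the expected number of $t$ with $U_t\le1$ is at most $L/(L-1)\le2$. If $U_t\ge2$, then $\Theta$ cuts every line of the block between the parameters $t$ and $t+1$. Hence a late line holds at most $1+|\{t:U_t\le1\}|$ points of $S$. The late lines contribute at most $3n$ in expectation.

*Early lines.* Consider the first node which splits the points of $S$ on an early line. By Lemma 2.4, it holds no point of $S$ from another line of the block. So $\Theta$ separates the points of $S$ on this line from those on all other lines of the block.

Call line $i$ *marked* if $\Theta$ contains a threshold $(i,\tau)$ with $u_i\le\tau<u_i+2R$. In expectation, the inner thresholds mark at most $2RL$ lines. The other thresholds can mark line $i$ only if $u_i<L$ or $u_i>n-2R$. So at most $2RL+3R\le4RL$ lines are marked in expectation, and they contribute at most $4RL^2\le4n$ points. Points with the same parameter $t$ on two unmarked lines are not separated by $\Theta$. So the unmarked early lines together hold at most $L\le n$ points of $S$.

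An average block thus holds at most $8n$ points of $S$, and $|S|\le8n^3=8N/L$. □

### 3.3. Application

The points which fail the tests need not be thrown away, as the construction can be repeated on them.

**Corollary 3.6.** *In the setting of Theorem 2.13 or of Theorem 3.3, $X$ can be partitioned into at most $N^\delta/\delta$ classes, each of which carries its own Baire distance of the kind and distortion stated there.*

*Proof.* If $M$ points remain, remove a class of at least $M^{1-\delta}$ of them. By concavity, $(M-M^{1-\delta})^\delta\le M^\delta-\delta$. So there are at most $N^\delta/\delta$ rounds. □

On each class the distortion bound holds for every pair. In particular, the sum of all pairwise Baire distances in a class, which is the type of cost considered in [2], is within that same factor of its minimum over all ultrametrics dominating the data distance.

## 4. Conclusion

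Every data set with a weighted Hamming distance contains $N^{1-\delta}$ points whose distances are determined, up to a factor $O(\delta^{-2})$, by the length of a common prefix in one order of the channels. For $\ell_p$-data with $1\le p\le2$, threshold trees achieve the factor $O(\delta^{-1-1/p})$ in every dimension. Both orders are optimal, and both exceed the order $\delta^{-1}$ of unrestricted ultrametrics. Within this range of $p$, a single order of the thresholds suffices exactly when $p=1$.

For $p>2$, the optimal order for threshold trees is left open, because Lemma 3.2 relies on Schoenberg's embedding. It is also open whether the subset in Theorem 2.13 can be found in time nearly linear in $N$.

## References

[1] Contreras, P. and Murtagh, F. (2012) Fast, Linear Time Hierarchical Clustering Using the Baire Metric. *Journal of Classification*, **29**, 118-143.

[2] Bradley, P.E. and Braun, A.C. (2015) Finding the Asymptotically Optimal Baire Distance for Multi-Channel Data. *Applied Mathematics*, **6**, 484-495.

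[3] Bourgain, J., Figiel, T. and Milman, V. (1986) On Hilbertian Subsets of Finite Metric Spaces. *Israel Journal of Mathematics*, **55**, 147-152.

[4] Bartal, Y., Linial, N., Mendel, M. and Naor, A. (2005) On Metric Ramsey-Type Phenomena. *Annals of Mathematics*, **162**, 643-709.

[5] Mendel, M. and Naor, A. (2007) Ramsey Partitions and Proximity Data Structures. *Journal of the European Mathematical Society*, **9**, 253-275.

[6] Naor, A. and Tao, T. (2012) Scale-Oblivious Metric Fragmentation and the Nonlinear Dvoretzky Theorem. *Israel Journal of Mathematics*, **192**, 489-504.

[7] Mendel, M. (2026) Regular Ultrametric Skeletons. arXiv:2607.18525.

[8] Dasgupta, S., Frost, N., Moshkovitz, M. and Rashtchian, C. (2020) Explainable *k*-Means and *k*-Medians Clustering. *Proceedings of the 37th International Conference on Machine Learning*.

[9] Gupta, A., Pittu, M.R., Svensson, O. and Yuan, R. (2023) The Price of Explainability for Clustering. arXiv:2304.09743.

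[10] Makarychev, K. and Shan, L. (2022) Explainable *k*-Means: Don't Be Greedy, Plant Bigger Trees! *Proceedings of the 54th ACM Symposium on Theory of Computing*.

[11] Chen, X., Jayaram, R., Levi, A. and Waingarten, E. (2022) New Streaming Algorithms for High Dimensional EMD and MST. *Proceedings of the 54th ACM Symposium on Theory of Computing*. arXiv:2111.03528.

[12] Andoni, A., Naor, A., Nikolov, A., Razenshteyn, I. and Waingarten, E. (2018) Data-Dependent Hashing via Nonlinear Spectral Gaps. *Proceedings of the 50th ACM Symposium on Theory of Computing*.

[13] Matoušek, J. (1997) On Embedding Expanders into $\ell_p$ Spaces. *Israel Journal of Mathematics*, **102**, 189-197.

[14] Calinescu, G., Karloff, H. and Rabani, Y. (2005) Approximation Algorithms for the 0-Extension Problem. *SIAM Journal on Computing*, **34**, 358-372.

[15] Schoenberg, I.J. (1938) Metric Spaces and Positive Definite Functions. *Transactions of the American Mathematical Society*, **44**, 522-536.

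[16] Guo, D., Shamai, S. and Verdú, S. (2005) Mutual Information and Minimum Mean-Square Error in Gaussian Channels. *IEEE Transactions on Information Theory*, **51**, 1261-1282.
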